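# Sensitivity Analysis for Mixed Quasi-Variational Inequalities: Sharp Conditions on the Resolvent

Claude

*Autonomous unpublished manuscript*

We determine how strongly the resolvent may depend on the state if a mixed quasi-variational inequality with a strongly monotone Lipschitz operator is to remain uniquely solvable and stable. A square integral over the step sizes gives a test that is exact for all power-type bounds and optimal within a factor $\sqrt8$ in general. For inclusions with arbitrary maximal monotone operators, examples show that knowing the best resolvent constant at every step size gives nothing beyond the best single step size. The condition numbers admissible in the two problems can differ exponentially.

*Key Words:* mixed quasi-variational inequalities; variational inclusions; sensitivity analysis; resolvent modulus; sharp constants.

## 1. INTRODUCTION

Quasi-variational inclusions describe equilibria in which the constraint, or the nonsmooth part of the energy, depends on the unknown state. Dafermos [3] used a contraction argument to study how the solution of a variational inequality varies with a parameter. Noor and Noor [10] carried this method over to the inclusion $0\in Tu+A(u,u)$, where $T$ is $\alpha$-strongly monotone and $\beta$-Lipschitz. They require the resolvent of $A(\cdot,u)$ with step size $\rho$ to be Lipschitz in $u$ with a constant
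$$\gamma<1-\sqrt{1-2\rho\alpha+\rho^2\beta^2},\tag{1.1}$$
and they treat mixed quasi-variational inequalities, for which $A(\cdot,u)$ is a subdifferential, as a special case. For projections, a condition of this form is due to Noor and Oettli [11]. Nesterov and Scrimali [9] relaxed it to $\gamma<1/\kappa$, where $\kappa=\beta/\alpha$. Wachsmuth [14] proved that $1/\kappa$ is optimal for moving sets and found the optimal bound when $T$ is a gradient. In [15] he extended these conditions to translates of a maximal monotone operator.

A projection does not depend on the step size, but a resolvent does. The best constant $\gamma$ is therefore a function of $\rho$. As far as we know, earlier criteria use only one value, or one limit, of this function. In this paper we ask what follows from the whole function. For mixed quasi-variational inequalities we obtain a necessary and sufficient condition on an arbitrary bound for $\gamma(\rho)$, together with an explicit integral test. One consequence is that
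$$\int_0^\infty\frac{\gamma(\rho)^2}{\rho^2}\,d\rho<4\alpha$$
guarantees unique solvability and stability for every $\beta$, and that the number $4$ is optimal. For general inclusions no such gain is possible. If the test at each single step size fails, there is an unsolvable inclusion in the plane whose resolvent constants are no larger at any step size.

The bound $\gamma(\rho)\le c\sqrt\rho$, which arises from a state-dependent point source in two dimensions, shows the size of the effect. As $\kappa\to\infty$, the admissible values of $c^2/\alpha$ are as follows.

| Setting | Threshold for $c^2/\alpha$ |
|---|---|
| Condition (1.1) | $O(\kappa^{-2})$ |
| General inclusions (sharp) | $\sim 1/(2\kappa)$ |
| Mixed inequalities, bound known at the best $n$ step sizes (sharp order) | $\asymp[1+n(\kappa^{1/n}-1)]^{-1}$ |
| Mixed inequalities, bound known at all step sizes (sharp) | $\sim 2/\log\kappa$ |

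Sharpness always refers to the class of all $\alpha$-strongly monotone $\beta$-Lipschitz operators, which need not be gradients, in arbitrary Hilbert spaces. No differentiability of the data is assumed.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. Fix $0<\alpha<\beta$ and put $\kappa=\beta/\alpha$. We call $(d,t)\in H\times H$ *admissible* if
$$\langle d,t\rangle\ge\alpha\|d\|^2,\qquad\|t\|\le\beta\|d\|.$$
An operator $T$ is *of class $(\alpha,\beta)$* on a set $X$ if $(x-x',Tx-Tx')$ is admissible for all $x,x'\in X$.

A *family* $A$ assigns to each $v\in H$ a maximal monotone operator $A(v)=A(\cdot,v)$. The quasi-variational inclusion asks for $u\in H$ with
$$0\in Tu+A(u,u).\tag{2.1}$$
If $A(v)=\partial\varphi(\cdot,v)$, with each $\varphi(\cdot,v)$ proper, convex and lower semicontinuous, we speak of a *subdifferential family*. Then (2.1) is the mixed quasi-variational inequality
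$$\langle Tu,w-u\rangle+\varphi(w,u)-\varphi(u,u)\ge0\qquad\text{for all }w\in H.\tag{2.2}$$

Write $J^\rho_v=(I+\rho A(v))^{-1}$. We use two classical facts. A map $J:H\to H$ is the resolvent of a maximal monotone operator if and only if $2J-I$ is nonexpansive (Minty [6]). It is the resolvent of a subdifferential if and only if it is nonexpansive and is the gradient of a convex function (Moreau [8]).

If $T$ is of class $(\alpha,\beta)$ on $H$ and $\rho_0=\alpha/\beta^2$, then $x\mapsto J^{\rho_0}_v(x-\rho_0Tx)$ is a contraction with constant $q=\sqrt{1-\kappa^{-2}}$. Its fixed point $S(v)$ is the unique solution of $0\in Tx+A(x,v)$. The solutions of (2.1) are the fixed points of $S$.

**DEFINITION 2.1.** The *resolvent modulus* $\gamma_A(\rho)\in[0,\infty]$ is the least constant such that
$$\|J^\rho_uw-J^\rho_vw\|\le\gamma_A(\rho)\|u-v\|\qquad\text{for all }u,v,w\in H.$$
A *bound* is a function $g:(0,\infty)\to[0,\infty]$ that is finite somewhere. It is *safe* for (2.1), respectively (2.2), if in every Hilbert space every such problem with $T$ of class $(\alpha,\beta)$ and $\gamma_A\le g$ has exactly one solution.

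Assumption 2.1 of [10] corresponds to a bound that is finite at one step size. As in interpolation theory, a finite function $g\ge0$ is called *quasi-concave* if $g(\rho)\le\max(1,\rho/\rho')g(\rho')$ for all $\rho,\rho'>0$. The largest quasi-concave minorant of a bound $g$ is
$$\hat g(\rho)=\inf_{\rho'>0}\max(1,\rho/\rho')\,g(\rho').$$
The first assertion below is well known; see Gafni and Bertsekas [4] for projections.

**LEMMA 2.1.** *For a maximal monotone $B$ and $x,y\in H$, the function $N(\rho)=\|(I+\rho B)^{-1}(x+\rho y)-x\|$ is quasi-concave. Consequently, if $\gamma_A\le g$ for a bound $g$, then $\gamma_A$ is quasi-concave and $\gamma_A\le\hat g$.*

*Proof.* Put $\epsilon_\rho=(I+\rho B)^{-1}(x+\rho y)-x$. Then $y-\epsilon_\rho/\rho\in B(x+\epsilon_\rho)$, so
$$0\ge\Big\langle\epsilon_\rho-\epsilon_{\rho'},\frac{\epsilon_\rho}\rho-\frac{\epsilon_{\rho'}}{\rho'}\Big\rangle\ge\big(N(\rho)-N(\rho')\big)\Big(\frac{N(\rho)}\rho-\frac{N(\rho')}{\rho'}\Big).$$
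This proves the first assertion. For the second, take $B=A(v)$, $x=J^\rho_uw$ and $y=(w-x)/\rho$. Then $N(\rho)=\|J_v^\rho w-J_u^\rho w\|$. Since $J_u^{\rho'}(x+\rho'y)=x$, we also have $N(\rho')\le\gamma_A(\rho')\|u-v\|$ for every $\rho'$. ∎

**LEMMA 2.2.** *If $(d,t)$ is admissible, there is a linear operator $L$ of class $(\alpha,\beta)$ with $Ld=t$.*

*Proof.* We may assume $\|d\|=1$. Write $t=ad+n$ with $n\perp d$, so that $a\ge\alpha$. Put $Lx=ax+\langle x,d\rangle n-\langle x,n\rangle d$. The operator $L-aI$ is skew and has norm $\|n\|$. Hence $\langle Lx,x\rangle=a\|x\|^2$ and $\|L\|^2=a^2+\|n\|^2\le\beta^2$. ∎

We next describe the families that turn out to be extremal. A *model* $(P,e)$ consists of a linear operator $P$ with $\|2P-I\|\le1$ and a vector $e\in H$. It is *symmetric* if $P=P^*$, in which case $0\le P\le I$. Given a $1$-Lipschitz function $\ell:H\to\mathbb R$, define
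$$y\in A(x,v)\iff(I-P)x-Py=\ell(v)e.\tag{2.3}$$
Then $J^1_vz=Pz+\ell(v)e$. So (2.3) is a family, and it is a subdifferential family if the model is symmetric. For $\sigma>0$ the operator
$$Q_\sigma=I-P+\sigma P=\tfrac{\sigma+1}2I+\tfrac{\sigma-1}2(2P-I)$$
is invertible, and $J^{1/\sigma}_vw=Q_\sigma^{-1}(\sigma Pw+\ell(v)e)$. Therefore
$$\gamma_A(\rho)\le h_{P,e}(\rho):=\|Q_{1/\rho}^{-1}e\|,$$
with equality when the Lipschitz constant of $\ell$ is exactly $1$.

By the spectral theorem, the function $h=h_{P,e}$ of a symmetric model has the form
$$h(\rho)^2=\int_{[0,1]}\frac{d\mu(p)}{(1-p+p/\rho)^2}\tag{2.4}$$
with a finite positive measure $\mu$. Conversely, every such $h$ comes from multiplication by $p$ on $L^2(\mu)$, with $e=1$. We denote the class of functions (2.4) by $\mathcal S$.

The class $\mathcal S$ contains $c\rho^k$ for $c\ge0$ and $0\le k\le1$. For $k=0$ or $k=1$, take a point mass at $p=k$. Otherwise take a multiple of $((1-p)/p)^{1-2k}dp$ and substitute $\xi=(1-p)/p$.

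Three constants govern our results. Put
$$D(r,s)=(r+s)\alpha-rs-\beta^2,$$
and for quasi-concave $g$ define
$$\Theta(g)^2=\inf_{0<r<s,\ D(r,s)>0}\ \frac{s-r}{4D(r,s)}\int_{1/s}^{1/r}\frac{g(\rho)^2}{\rho^2}\,d\rho.\tag{2.5}$$
For an arbitrary bound $g$ define
$$\Theta_*(g)=\sup\{\Theta(h):h\in\mathcal S,\ h\le g\},\qquad\Theta_0(g)=\inf_{\rho>0}\frac{g(\rho)}{\Gamma(\rho)},\tag{2.6}$$
where
$$\Gamma(\rho)=\tfrac12\Big(\sqrt{1+2\rho\alpha+\rho^2\beta^2}-\sqrt{1-2\rho\alpha+\rho^2\beta^2}\Big).$$
All three constants are positively homogeneous in $g$. We note that $\Gamma(\rho)^2$ is the smaller root of
$$\xi^2-(1+\rho^2\beta^2)\xi+\rho^2\alpha^2=0.\tag{2.7}$$

## 3. MAIN RESULTS

We first reduce the sensitivity of a nonlinear family to that of models. Differentiating a monotone operator through its resolvent is an idea of Mignot [5], and the transfer of differentiability from one resolvent to another appears in [15]. What matters here is that a single tangent model obeys the resolvent bounds at all step sizes at once.

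We use the following form of Rademacher's theorem. A Lipschitz map from a separable Hilbert space into a Hilbert space is Gâteaux differentiable almost everywhere with respect to each nondegenerate Gaussian measure (Phelps [12]; see also [1, Chapter 6]).

**LEMMA 3.1.** *Let $\gamma_A$ be finite, and let $L$ be a bounded strongly monotone linear operator. Suppose that $\|d\|\le\theta$ whenever*
$$(I-P)d+PLd=e$$
*for a model with $h_{P,e}\le\gamma_A$. Then $v\mapsto(L+A(v))^{-1}f$ is $\theta$-Lipschitz for every $f\in H$. For a subdifferential family, the hypothesis is needed only for symmetric models.*

*Proof.* It suffices to work along a line. Put $A_\tau=A(v+\tau\omega)$, where $\|\omega\|=1$ and $\tau\in\mathbb R$.

We may assume that $H$ is separable. Indeed, $f$ lies in a closed separable subspace $H_0$ invariant under $L$ and under $(I+A_\tau)^{-1}$ for rational $\tau$, and hence for all $\tau$ by continuity. By Minty's theorem, the part of $A_\tau$ in $H_0\times H_0$ is maximal monotone in $H_0$. Its resolvents are restrictions of the original ones, so they remain gradients in the subdifferential case, and $(L+A_\tau)^{-1}f\in H_0$. A model in $H_0$ extends to $H$, with the same $h_{P,e}$, by setting $P=0$ on $H_0^\perp$.

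Let $G=\{(x,y,\tau):y\in A_\tau x\}$. For a bounded strongly monotone linear operator $B$, put
$$\pi_B(x,y,\tau)=(Bx+y,\tau),\qquad\Phi_B(f,\tau)=(B+A_\tau)^{-1}f.$$
For small $\rho$, the point $\Phi_B(f,\tau)$ is the fixed point of the uniform contraction $x\mapsto(I+\rho A_\tau)^{-1}(x-\rho Bx+\rho f)$. Hence $\Phi_B$ is Lipschitz. It follows that $\pi_B$ maps $G$ bijectively onto $H\times\mathbb R$, with Lipschitz inverse
$$\Psi_B(f,\tau)=\big(\Phi_B(f,\tau),\,f-B\Phi_B(f,\tau),\,\tau\big).$$

Suppose that $\Phi_L$ is Gâteaux differentiable at $\pi_L\xi$, where $\xi\in G$. Let $E$ be the range of the derivative of $\Psi_L$ at that point. Then $\pi_L$ maps the linear space $E$ bijectively onto $H\times\mathbb R$. For each $\eta\in E$, the set $G$ contains points $\xi+\varepsilon\eta+o(\varepsilon)$. Since $\pi_B$ is linear and $\Psi_B$ is Lipschitz, we obtain, for every $B$,
$$\Psi_B(\pi_B\xi+\varepsilon\pi_B\eta)=\xi+\varepsilon\eta+o(\varepsilon).\tag{3.1}$$

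Consider the linear relation $M=\{(x,y):(x,y,0)\in E\}$. Its elements are limits of difference quotients taken with $\tau$ fixed, so $M$ is monotone. It is also maximal. To see this, let $(x,y)$ be monotonically related to $M$, and choose $(x',y')\in M$ with $Lx'+y'=Lx+y$. Then
$$0\le\langle x-x',y-y'\rangle=-\langle x-x',L(x-x')\rangle,$$
whence $(x,y)=(x',y')$.

Put $P=(I+M)^{-1}$, let $d$ be the derivative of $\Phi_L$ in $\tau$ at $\pi_L\xi$, and put $e=(I-P)d+PLd$. Then $(P,e)$ is a model. Since $(d,-Ld,1)\in E$, we have
$$E=\{(x,y,\tau):(I-P)x-Py=\tau e\}.$$
Apply (3.1) with $B=\sigma I$ and $\eta=(Q_\sigma^{-1}e,-\sigma Q_\sigma^{-1}e,1)$. Here $\pi_B\eta=(0,1)$, and $\Phi_{\sigma I}$ is $\gamma_A(1/\sigma)$-Lipschitz in $\tau$. Thus $h_{P,e}(1/\sigma)\le\gamma_A(1/\sigma)$ for every $\sigma>0$.

Next apply (3.1) with $B=I$ and $\eta=(Pz,z-Pz,0)$. This shows that $P$ is the Gâteaux derivative of a resolvent $(I+A_\tau)^{-1}$ at some point. In the subdifferential case that resolvent is a Lipschitz gradient map. Its restriction to any plane through the point is Fréchet differentiable there, and its circulation around small parallelograms vanishes. Hence $P=P^*$.

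The hypothesis now gives $\|d\|\le\theta$ at every point where $\Phi_L$ is differentiable. Apply Rademacher's theorem with a product Gaussian measure on $H\times\mathbb R$, and then Fubini's theorem. For a dense set of $f$, the Lipschitz curve $\Phi_L(f,\cdot)$ has derivative of norm at most $\theta$ almost everywhere, and so is $\theta$-Lipschitz. By continuity this holds for all $f$. ∎

The next lemma solves the problem for symmetric models. It concerns the equation
$$(I-P)d+Pt=e.\tag{3.2}$$

**LEMMA 3.2.** (a) *If $(P,e)$ is symmetric and $(d,t)$ is an admissible solution of (3.2), then $\|d\|\le\Theta(h_{P,e})$.*

(b) *For each $h\in\mathcal S$ there are a symmetric model in a separable Hilbert space with $h_{P,e}=h$, and an admissible solution of (3.2) with $\|d\|=\Theta(h)$.*

*Proof.* Write $h=h_{P,e}$. We claim that, for $0<r<s$,
$$\max\big\{\langle t-rd,sd-t\rangle:(d,t)\text{ solves (3.2)}\big\}=\frac{s-r}4\int_{1/s}^{1/r}\frac{h(\rho)^2}{\rho^2}\,d\rho.\tag{3.3}$$
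In the variables $x=t-rd$ and $y=sd-t$, equation (3.2) reads $Q_sx+Q_ry=(s-r)e$. The operator $W=(Q_rQ_s)^{-1}$ is positive definite. Therefore
$$\langle x,y\rangle=\langle WQ_sx,Q_ry\rangle\le\tfrac14(s-r)^2\langle We,e\rangle,$$
with equality when $Q_sx=Q_ry$. By the spectral theorem, $(s-r)W=\int_r^sQ_\sigma^{-2}\,d\sigma$. The substitution $\sigma=1/\rho$ gives (3.3).

For admissible $(d,t)$ we have
$$\langle t-rd,sd-t\rangle=(r+s)\langle d,t\rangle-rs\|d\|^2-\|t\|^2\ge D(r,s)\|d\|^2.$$
Together with (3.3), this proves (a).

For (b), we may assume $h\ne0$ and start with the model in $L^2(\mu)$. The solutions of (3.2) are $d=e+Pz$, $t=e-(I-P)z$, where $z=d-t$ is arbitrary. The function
$$\langle d,t\rangle=\|e\|^2+\langle e,(2P-I)z\rangle-\langle P(I-P)z,z\rangle$$
is concave in $z$. We maximize it under the convex constraints
$$\alpha\|d\|^2\le\langle d,t\rangle,\qquad\alpha\beta^{-2}\|t\|^2\le\langle d,t\rangle.$$
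Both are strict at $d=Q_\beta^{-1}e$, $t=\beta d$, so Slater's condition holds. On the feasible set,
$$\|z\|^2\le\text{const}\cdot\langle d,t\rangle\le\text{const}\cdot(\|e\|^2+\|e\|\|z\|).$$
The feasible set is thus bounded, closed and convex, and the maximum $V>0$ is attained at some $(d_0,t_0)$.

Let $a,b\ge0$ be Lagrange multipliers for the two constraints, and put
$$m=\frac{\alpha a}{1+a+b},\qquad n=\frac{\alpha\beta^{-2}b}{1+a+b}.$$
Then $\alpha-m-n\beta^2=\alpha/(1+a+b)>0$. Dividing the Lagrangian inequality by $1+a+b$, we find that every solution of (3.2) satisfies
$$\langle d,t\rangle-m\|d\|^2-n\|t\|^2\le\frac V\alpha(\alpha-m-n\beta^2).\tag{3.4}$$
Choose $m'>m$ and $n'>n$ with $m'+n'\beta^2<\alpha$. Then $4m'n'<\alpha^2/\beta^2<1$, so $n'\xi^2-\xi+m'$ has roots $0<r<s$. For these roots,
$$\langle d,t\rangle-m'\|d\|^2-n'\|t\|^2=n'\langle t-rd,sd-t\rangle,\qquad\alpha-m'-n'\beta^2=n'D(r,s).$$
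From (3.3) and (3.4) we obtain
$$\Theta(h)^2\le\frac V\alpha\cdot\frac{\alpha-m-n\beta^2}{\alpha-m'-n'\beta^2}.$$
Letting $(m',n')\to(m,n)$ gives $\Theta(h)^2\le V/\alpha$.

Finally, pass to $L^2(\mu)\oplus\mathbb R$, with $P=1$ and $e=0$ on the new summand. This leaves $h$ unchanged. Put $t=(t_0,0)$ and $d=(d_0,\delta)$, with $\delta$ chosen so that $\|d\|^2=V/\alpha$. Then $(d,t)$ is an admissible solution of (3.2) with $\|d\|\ge\Theta(h)$. Equality follows from (a). ∎

We now compare $\Theta_*$ with the explicit constant $\Theta$. The passage from quasi-concave to concave functions used below is a standard device of Peetre; see [2, Section 5.4].

**LEMMA 3.3.** *For every bound $g$, the supremum defining $\Theta_*(g)$ is attained, and*
$$\Theta(\hat g)/\sqrt8\le\Theta_*(g)\le\Theta(\hat g).$$
*If $g\in\mathcal S$, then $\Theta_*(g)=\Theta(g)$.*

*Proof.* Members of $\mathcal S$ are moduli, hence quasi-concave, and $\Theta$ is increasing. This gives the upper estimate and the last assertion.

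By (2.4), $h(\rho)^2\ge\min(1,\rho^2)\mu([0,1])$. So the measures for which $h\le g$ form a weak* compact set. The quantity $\Theta(h)^2$ is an infimum of weak* continuous linear functions of $\mu$. It is therefore upper semicontinuous and attains its supremum.

For the lower estimate, put
$$K(\xi)=\inf_{\rho'>0}(1+\xi/\rho'^2)\,\hat g(\rho')^2.$$
Then $\hat g(\rho)^2\le K(\rho^2)\le2\hat g(\rho)^2$. Since $K$ is nonnegative, nondecreasing and concave, there are $a,b\ge0$ and a positive measure $\nu$ on $(0,\infty)$ with
$$K(\rho^2)=a+b\rho^2+\int\min(\rho,\eta)^2\,d\nu(\eta).$$
Define
$$h(\rho)^2=\frac12\Big[a+b\rho^2+\int\Big(\frac{\rho\eta}{\rho+\eta}\Big)^2d\nu(\eta)\Big].$$
For $p=\eta/(1+\eta)$ we have $\rho\eta/(\rho+\eta)=p/(1-p+p/\rho)$. Hence $h\in\mathcal S$, the corresponding measure having mass $h(1)^2<\infty$. The number $\rho\eta/(\rho+\eta)$ lies between $\frac12\min(\rho,\eta)$ and $\min(\rho,\eta)$. Thus $\hat g^2/8\le h^2\le\hat g^2$, and the lower estimate follows. ∎

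Without symmetry, the extremal models are planar. The reason is a concavity property shared by all moduli. It is analogous to the concavity of the secular function of a symmetric matrix in trust region methods [7].

**LEMMA 3.4.** *Let $g$ be the modulus of some family, and suppose that $g$ is finite and not zero. Then $g(\rho)^{-2}$ is a concave function of $\rho^{-2}$. Moreover, there are a model in $\mathbb R^2$ with $h_{P,e}\le g$ and an admissible solution of (3.2) with $\|d\|=\Theta_0(g)$.*

*Proof.* Consider a model with $e\ne0$, and put $x=Q_\sigma^{-1}e$ and $F(\sigma)=\|x\|^2$. The operator $\sigma Q_\sigma^{-1}P$ is a linear resolvent, so it equals $(I+C)/2$ with $\|C\|\le1$. Differentiation in $\sigma$ gives
$$\sigma F'=-\langle x,(I+C)x\rangle,\qquad\sigma^2F''=\tfrac12\|(I+C)x\|^2+\langle x,(I+C)^2x\rangle.$$
Concavity of $1/F$ in $\sigma^2$ means that $F(\sigma^2F''-\sigma F')-2(\sigma F')^2\ge0$. At a given $\sigma$ we may scale $e$ so that $\|x\|=1$. The left side then equals
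$$\tfrac12+\tfrac12\|Cx\|^2+\langle C^*x,Cx\rangle-2\langle x,Cx\rangle^2\ \ge\ \tfrac12\|(C+C^*)x\|^2-2\langle x,Cx\rangle^2\ \ge\ 0.$$
By Lemma 3.1 with $L=\sigma I$, the modulus $g$ is the pointwise supremum of the functions $h_{P,e}\le g$. Hence $g^{-2}$, as a function of $\rho^{-2}$, is an infimum of concave functions and is concave.

For the second assertion we may assume $\Theta_0(g)>0$. After scaling, $\Theta_0(g)=1$, so that $g\ge\Gamma$. Put $\zeta=\alpha+i\sqrt{\beta^2-\alpha^2}$ and
$$\mathcal K=\{(a^2,b^2):a,b\in\mathbb R,\ |ia+b\zeta|\le1\}.$$
This set is compact. It is convex because it is described by
$$k_1,k_2\ge0,\qquad k_1+\beta^2k_2-2\sqrt{(\beta^2-\alpha^2)k_1k_2}\le1.$$
The maximum of $a^2+\sigma^2b^2$ over the ellipse $|ia+b\zeta|\le1$ is the larger root of $\alpha^2\Lambda^2-(\sigma^2+\beta^2)\Lambda+\sigma^2=0$. By (2.7), this root is $\Gamma(1/\sigma)^{-2}$, which is at least $g(1/\sigma)^{-2}$.

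The continuous function $k_1+\sigma^2k_2-g(1/\sigma)^{-2}$ is affine in $k\in\mathcal K$ and convex in $\sigma^2$. By the minimax theorem [13], the maximum over $\mathcal K$ and the infimum over $\sigma$ can be interchanged. Hence there is one pair $(a,b)$ with $|ia+b\zeta|\le1$ and
$$a^2+\sigma^2b^2\ge g(1/\sigma)^{-2}\qquad\text{for all }\sigma>0.$$
Identify $\mathbb R^2$ with $\mathbb C$ and take
$$P=\frac b{b+ia},\qquad e=\frac{ia+b\zeta}{b+ia},\qquad d=1,\qquad t=\zeta.$$
Then $|2P-1|=1$, the pair $(d,t)$ is an admissible solution of (3.2), and
$$h_{P,e}(1/\sigma)=\frac{|ia+b\zeta|}{|ia+b\sigma|}\le g(1/\sigma).\qquad∎$$

**LEMMA 3.5.** *Let $\gamma_A\le g$ and $y_i\in A(x_i,v_i)$ for $i=1,2$. Suppose that $(d,t)=(x_1-x_2,y_2-y_1)$ is admissible. Then*
$$\|x_1-x_2\|\le\theta\|v_1-v_2\|$$
*with $\theta=\Theta_0(g)$. For a subdifferential family, the same holds with $\theta=\Theta_*(g)$.*

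*Proof.* Fix $\rho$ with $g(\rho)<\infty$ and put $z_i=x_i+\rho y_i$. Then $J^\rho_{v_2}z_2=x_2$ and $J^\rho_{v_2}z_1=x_1-\epsilon$, where $\|\epsilon\|\le g(\rho)\|v_1-v_2\|$. Since $2J^\rho_{v_2}-I$ is nonexpansive, $\|d+\rho t-2\epsilon\|\le\|d-\rho t\|$. Hence
$$\|\epsilon\|\ge\tfrac12\big(\|d+\rho t\|-\|d-\rho t\|\big)\ge\Gamma(\rho)\|d\|.$$
The last step holds because, for fixed $\|d\|$, the middle expression increases with $\langle d,t\rangle\ge0$ and decreases with $\|t\|$. This proves the first assertion.

For the second, choose $L$ by Lemma 2.2 and put $f=Lx_1+y_1=Lx_2+y_2$. Then $x_i=(L+A(v_i))^{-1}f$. By Lemma 3.2(a), the hypothesis of Lemma 3.1 holds for symmetric models with $\theta=\Theta_*(g)$. ∎

We can now prove the sensitivity theorem. Its local part uses the setting of [3, 10].

**THEOREM 3.1.** *Let $g$ be a bound, and let all families below have modulus at most $g$. Put $\theta=\Theta_*(g)$ if they are subdifferential families, and $\theta=\Theta_0(g)$ otherwise.*

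(a) *If $T$ is of class $(\alpha,\beta)$ on $H$, then $S$ is $\theta$-Lipschitz. If $\theta<1$, problem (2.1) has exactly one solution.*

(b) *Let $\theta<1$, and let $\bar u$ solve*
$$0\in T_\lambda u+A_\lambda(u,u)\tag{3.5}$$
*for $\lambda=\bar\lambda$. Suppose that each $T_\lambda$ is of class $(\alpha,\beta)$ on the closed ball $X$ of radius $R$ about $\bar u$. Fix any $\rho>0$, and put $\bar z=\bar u-\rho T_{\bar\lambda}\bar u$ and*
$$\delta(\lambda)=\|T_\lambda\bar u-T_{\bar\lambda}\bar u\|+\|J^\rho_{\lambda,\bar u}\bar z-J^\rho_{\bar\lambda,\bar u}\bar z\|,$$
*where $J^\rho_{\lambda,v}=(I+\rho A_\lambda(v))^{-1}$. There is a constant $C=C(\alpha,\beta,\rho)$ such that, whenever $C\delta(\lambda)<(1-\theta)R$, problem (3.5) has exactly one solution $u(\lambda)$ in $X$, and*
$$\|u(\lambda)-\bar u\|\le\frac{C\delta(\lambda)}{1-\theta}.$$

*In particular, $u(\lambda)$ is continuous, Hölder or Lipschitz at $\bar\lambda$ whenever $\delta$ is.*

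*Proof.* Part (a) follows from Lemma 3.5, with $x_i=S(v_i)$ and $y_i=-Tx_i$, and Banach's theorem. Lemma 3.5 also gives uniqueness in (b).

For existence in (b), let $\Pi$ be the projection onto $X$. Let $\tilde S(v)$ be the fixed point of the $q$-contraction
$$x\mapsto\Pi J^{\rho_0}_{\lambda,v}(x-\rho_0T_\lambda x)$$
of $X$. The map $\tilde S$ is continuous because $\gamma_{A_\lambda}(\rho_0)<\infty$. Since $J^\rho_{\bar\lambda,\bar u}\bar z=\bar u$, Lemma 2.1 gives
$$\|\tilde S(\bar u)-\bar u\|\le\frac{\|J^{\rho_0}_{\lambda,\bar u}(\bar u-\rho_0T_\lambda\bar u)-\bar u\|}{1-q}\le C\delta(\lambda),\qquad C=\frac{\max(\rho_0,1,\rho_0/\rho)}{1-q}.$$
If $\tilde S(v)$ is interior to $X$, the projection is inactive and $-T_\lambda\tilde S(v)\in A_\lambda(\tilde S(v),v)$. Thus Lemma 3.5 applies to any two points whose images are interior.

Move along the segment from $\bar u$ to any $v\in X$. As long as the image stays interior, its distance from $\bar u$ is at most $\theta R+C\delta(\lambda)<R$. By continuity it never reaches the boundary. So $\tilde S$ is a $\theta$-contraction of $X$ into its interior. Its fixed point solves (3.5) and satisfies the stated estimate. ∎

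The next theorem shows that neither constant can be improved.

**THEOREM 3.2.** *Consider either of the following cases.*

(i) *The bound $g$ is arbitrary, and $\theta=\Theta_*(g)$.*

(ii) *The bound $g$ is a finite modulus of some family, and $\theta=\Theta_0(g)$.*

*Suppose that $\theta>0$. Then there are a separable Hilbert space, a unit vector $\omega$, and a linear $T$ of class $(\alpha,\beta)$ with the following property. For every $\theta$-Lipschitz $\psi:\mathbb R\to\mathbb R$ there are families $A_\lambda$, $\lambda\in\mathbb R$, with modulus at most $g$ and resolvents Lipschitz in $\lambda$, whose solution maps are*
$$S_\lambda(v)=\big(\psi(\langle v,\omega\rangle)+\lambda\big)\omega.\tag{3.6}$$
*In case (i) these are subdifferential families. In case (ii) the space is $\mathbb R^2$.*

*Consequently, a bound $g$ is safe for (2.2) if and only if $\Theta_*(g)<1$. A finite modulus $g$ is safe for (2.1) if and only if $g(\rho)<\Gamma(\rho)$ for some $\rho$.*

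*Proof.* Use Lemmas 3.3 and 3.2(b) in case (i), and Lemma 3.4 in case (ii). They give a model with $h_{P,e}\le g$, symmetric in case (i), and an admissible solution of (3.2) with $\|d\|=\theta$. By Lemma 2.2, choose $T$ with $Td=t$, and put $\omega=d/\theta$. Define $A_\lambda$ by (2.3) with
$$\ell(v)=\big(\psi(\langle v,\omega\rangle)+\lambda\big)/\theta.$$
By (3.2), the point $x=\ell(v)d$ satisfies $-Tx\in A_\lambda(x,v)$. This is (3.6).

If $\theta\ge1$, take $\psi(s)=s$. The inclusion then has a line of solutions for $\lambda=0$ and no solution for $\lambda\ne0$. The converse implications are Theorem 3.1(a). ∎

*Remark 3.1.* For $0<\theta<1$, the choice $\psi(s)=\theta s$ gives $u(\lambda)=\lambda\omega/(1-\theta)$. So the constant $\theta$ in Theorem 3.1(a) is attained, and so is the amplification factor $1/(1-\theta)$. For $\theta\ge1$, the choice $\psi(s)=s/(1+s^2)$ gives a unique solution for every $\lambda$, with $\|u(\lambda)\|\sim|\lambda|^{1/3}$ as $\lambda\to0$. Lipschitz dependence can therefore fail even when uniqueness survives.

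We now make the two criteria explicit.

**COROLLARY 3.1.** *For quasi-concave $g$,*
$$\frac1{4\alpha}\int_{\alpha/\beta^2}^{1/\alpha}\frac{g(\rho)^2}{\rho^2}\,d\rho\ \le\ \Theta(g)^2\ \le\ \frac1{2\alpha}\int_{\alpha/(4\beta^2)}^{4/\alpha}\frac{g(\rho)^2}{\rho^2}\,d\rho,\tag{3.7}$$
*whereas*
$$\kappa\,g(1/\beta)\le\Theta_0(g)\le\sqrt2\,\kappa\,g(1/\beta).\tag{3.8}$$
*If $\int_0^\infty g(\rho)^2\rho^{-2}d\rho<4\alpha$, then $g$ is safe for (2.2) for every $\beta$. The number $4$ cannot be increased.*

*Proof.* We have $D(r,s)=(\alpha-r)(s-\alpha)-(\beta^2-\alpha^2)$. If $0<r<s$ and $D>0$, it follows that $r<\alpha$, $s>\beta^2/\alpha$ and $D\le\alpha(s-r)$. This gives the lower estimate in (3.7). For the upper estimate, take $r=\alpha/4$ and $s=4\beta^2/\alpha$, for which $D\ge2\beta^2$.

With $\zeta$ as in Lemma 3.4, $\Gamma(\rho)=2\rho\alpha/(|1+\rho\zeta|+|1-\rho\zeta|)$. Hence
$$\frac{\rho\alpha}{\sqrt{1+\rho^2\beta^2}}\le\Gamma(\rho)\le\alpha\min(\rho,1/\beta).$$
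The lower estimate in (3.8) follows by quasi-concavity, and the upper one by taking $\rho=1/\beta$.

Letting $r\to0$ and $s\to\infty$ in (2.5) gives $4\alpha\Theta(g)^2\le\int_0^\infty g^2\rho^{-2}d\rho$. Finally, the function $g(\rho)=c\rho/(\rho+1/\beta)$ belongs to $\mathcal S$. For this $g$, the ratio of the first integral in (3.7) to the integral over $(0,\infty)$ is $(\kappa-1)/(\kappa+1)$, which tends to $1$. By Lemma 3.3 and Theorem 3.2, no constant larger than $4$ works for all $\beta$. ∎

Thus, for a finite modulus $g$, some positive multiple of $g$ is safe for (2.2) for all $\beta$ if and only if $\int_0^1g^2\rho^{-2}d\rho<\infty$. The corresponding condition for (2.1) is $g(\rho)=O(\rho)$ as $\rho\to0$. The borderline power for (2.2) is $\sqrt\rho$.

**COROLLARY 3.2.** *Let $c>0$.*

(a) *The bound $c\sqrt\rho$ is safe for (2.2) if and only if*
$$c^2<c_*^2:=\max_{x>0}\frac{2(\alpha\cosh x-\beta)}{x\sinh x}.$$
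*As $\kappa\to\infty$, we have $c_*^2\sim2\alpha/\log\kappa$.*

(b) *The bound $c\sqrt\rho$ is safe for (2.1) if and only if $c^2<\beta-\sqrt{\beta^2-\alpha^2}$.*

(c) *Let $g_\Sigma$ equal $c\sqrt\rho$ on a set $\Sigma$ of $n$ step sizes and $\infty$ elsewhere. Put $N_n=1+n(\kappa^{1/n}-1)$. If $c^2\le\alpha/(4N_n)$, then $g_\Sigma$ is safe for (2.2) for a suitable $\Sigma$. If $c^2\ge24\alpha/N_n$, it is safe for no $\Sigma$.*

*Proof.* Write $r=me^{-x}$ and $s=me^x$. Then
$$\frac{s-r}{4D(r,s)}=\frac{\sinh x}{2(2\alpha\cosh x-m-\beta^2/m)}\ge\frac{\sinh x}{4(\alpha\cosh x-\beta)},\tag{3.9}$$
with equality at $m=\beta$. Positivity of $D$ requires $\cosh x>\kappa$, and so $x>\log\kappa$.

(a) The function $c\sqrt\rho$ lies in $\mathcal S$, and the integral in (2.5) equals $2xc^2$. Hence $\Theta_*=\Theta=c/c_*$. The inequality $x>\log\kappa$ gives $c_*^2\le2\alpha/\log\kappa$. The choice $x=\log\kappa+\log\log\kappa$ gives the matching asymptotic lower bound.

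(b) By (2.7), $\Gamma(\rho)^2/\rho=\frac12(k-\sqrt{k^2-4\alpha^2})$ with $k=1/\rho+\rho\beta^2$. This is largest when $k$ takes its minimum value $2\beta$. Theorem 3.2 now applies, since $c\sqrt\rho$ is a modulus.

(c) We have
$$\hat g_\Sigma(\rho)^2=c^2\rho\,\exp\big(\operatorname{dist}(\log\rho,\log\Sigma)\big).$$
In the variable $\log\rho$, the integral in (2.5) is $c^2$ times the integral of this exponential over an interval of length $2x$. The points within distance $y$ of $\log\Sigma$ form a set of measure at most $2ny$. So the integral is at least $2nc^2(e^{x/n}-1)$, with equality when $\log\Sigma$ consists of the midpoints of $n$ equal subintervals. By (3.9),
$$\inf_\Sigma\Theta(\hat g_\Sigma)^2=\frac{c^2}{2\alpha}\ \inf_{\cosh x>\kappa}\frac{n(e^{x/n}-1)\sinh x}{\cosh x-\kappa}.$$
The last quotient is at least
$$n(e^{x/n}-1)\coth(x/2)\ge\max(2,N_n-1)\ge2N_n/3.$$
At $e^x=4\kappa$ it is at most $2n((4\kappa)^{1/n}-1)<8N_n$. Therefore
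$$\frac{c^2N_n}{3\alpha}\le\inf_\Sigma\Theta(\hat g_\Sigma)^2<\frac{4c^2N_n}\alpha.$$
Lemma 3.3 and Theorem 3.2 complete the proof. ∎

*Remark 3.2.* With $\gamma=c\sqrt\rho$, condition (1.1) forces $c\sqrt\rho<2\rho\alpha-\rho^2\beta^2$, and hence $c^2<2\alpha/\kappa^2$. For small $c$ it therefore allows only $\kappa=O(\sqrt\alpha/c)$. By Corollary 3.2, the largest admissible condition number is asymptotic to $\alpha/(2c^2)$ for inclusions, and equals $\exp((2+o(1))\alpha/c^2)$ for mixed inequalities. Part (c) shows that any argument coming within a constant factor of $c_*$ must use the resolvent bound at a number of step sizes at least proportional to $\log\kappa$.

*Remark 3.3.* The modulus $\sqrt\rho$ occurs in a familiar setting. In $H=L^2(\mathbb R^2)$, take $P=(I-\Delta)^{-1}$ and $e=k(I-\Delta)^{-1}\delta_0$, where $\delta_0$ is the Dirac mass. For the family (2.3), problem (2.1) becomes
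$$Tu-\Delta u=k\,\ell(u)\,\delta_0.$$
Plancherel's formula gives $h_{P,e}(\rho)^2=k^2\rho/(4\pi)$. So for every $T$ of class $(\alpha,\beta)$ and every $1$-Lipschitz $\ell$, this equation has exactly one solution in $L^2$ when $k^2<4\pi c_*^2$.

*Remark 3.4.* For a constant bound $g\equiv a$, both $\Theta_*(g)$ and $\Theta_0(g)$ equal $\kappa a$, which recovers the condition of [9] and its sharpness [14]. For $g(\rho)=b\rho$, both equal $b/\alpha$. The difference between (2.1) and (2.2) is thus invisible in the two standard cases, a moving set and a state-dependent load.
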